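# Anonymous Bandits without Differencing

Claude

*Autonomous unpublished manuscript*

## Abstract

In anonymous bandits, a learner assigns $N$ users to $K$ arms and sees only the total rewards of groups of at least $C$ users. The known algorithms learn by subtracting the totals of two groups that differ in one user. We ask what can be learned when this is forbidden, by requiring distinct groups on an arm to share at most $\lambda$ users.

Suppose each arm is optimal for at least $U$ users. For $\lambda=1$, no value of $U$ restores $\sqrt T$ regret, and infinitely many minimax exponents occur. When $N=O(U)$, the exponent is $\frac12+2^{-\Theta(U/C^2)}$ for $C^2\ll U\ll C^3$ and $\frac12+2^{-\Theta(U/C)}$ for $U\gg C^3$. For $\lambda=2$ it drops to $\frac12$ as soon as $U\gg C^2$. For every $\lambda$, we also give nearly tight finite-horizon rates on both sides of a threshold at $U=\tilde\Theta(C^2/\lambda)$.

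## 1 Introduction

A website that personalizes its advertisements must learn from clicks, but its users may not want their clicks recorded. One compromise is to record only totals. In the *anonymous bandits* model of Esfandiari, Mirrokni and Schneider [6], the website shows the same ad to a group of at least $C$ users and sees how many of them clicked.

Their algorithms measure a group, remove one user, measure again, and subtract. This conceals the user's reward in any single round, but the two reports isolate that user's mean. Such *differencing* is the classical attack on a minimum group size [4]. The classical response is *overlap control* [5], under which two different groups may have at most $\lambda$ members in common.

No rule compatible with low regret can hide a user's best arm from the learner. Overlap control ensures something weaker: any linear combination of reports that isolates one user must involve at least $1+(C-1)/\lambda$ different groups.

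We ask what this rule costs in regret. The difficulty is that a group can no longer be edited. If one member turns out to dislike the arm, the learner must either keep paying for that member or abandon the whole group. Every replacement must be compatible with all groups used before, so the learner can run out of groups.

### 1.1 Our results

Let each arm be optimal for at least $U$ users. Fix all parameters except $T$, and let $\frac12+\gamma$ be the exponent of $T$ in the minimax regret. Without overlap control, $\gamma=0$ once $U>C$ [6]. With it, our main result (Theorem 4) gives the following for $C\ge3$ and $(K+2)U\le N=O(U)$.

| | $C^2\ll U\ll C^3$ | $U\gg C^3$ |
|---|---|---|
| $\lambda=1$ | $\gamma=2^{-\Theta(U/C^2)}$ | $\gamma=2^{-\Theta(U/C)}$ |
| $\lambda\ge2$ | $\gamma=0$ | $\gamma=0$ |

Here $\ll$ and $\gg$ hide only constant factors. For $\lambda=1$ and fixed $C$, we obtain $\gamma=2^{-\Theta(U)}$ with no upper bound on $N$.

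These results concern long horizons, and the constants in front of the powers of $T$ depend heavily on $N$. We complement them with bounds that track every parameter (Theorems 2 and 5):

- If $U$ exceeds $C^2/\lambda$ by a polylogarithmic factor, regret $\tilde O(N\sqrt{CKT})$ is achievable. This is optimal even without overlap control.
- If only $N$ is that large, regret $\tilde O(N\sqrt{CKT}+KC^{7/3}T^{2/3}/\lambda)$ is achievable. The second term is necessary when $U\le C^2/(32\lambda)$ and $N\ge KC^2/\lambda$.

Finally, with $\lambda=1$, $N=C^2-C+1$ and no assumption on clusters, sublinear regret is possible exactly when there is a projective plane of order $C-1$ (Theorem 6).

Our main tool is a game in which a builder maintains a spanning family of groups while an adversary deletes users. Each round that the builder survives gives the learner one more batch of elimination.

### 1.2 Related work

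The closest work is [6]. It proves regret $\tilde O(NC\sqrt{\alpha KT})$ for $U>C$, where $\alpha=\lceil K(C+1)/U\rceil$, and $\tilde O(NC^{2/3}K^{1/3}T^{2/3})$ without clusters. Both algorithms use differencing, and we know of no published improvement. Our model, the use of batched elimination, and the $\Omega(N\sqrt{CKT})$ lower bound come from that paper.

Overlap control is due to Dobkin, Jones and Lipton [5], who counted the noiseless queries needed to compromise a database; see the survey [1]. Differencing across rounds also arises in federated learning [15]. Adaptively chosen disjoint groups are used in supervised learning from aggregates [8]. None of these works considers bandit regret.

The exponents $1/(2-2^{-B})$ are familiar from batched bandits [7, 12] and bandits with a switching budget [14]. Our lower bound adapts the multi-scale instances of that literature. There, however, adaptivity is limited by assumption, whereas our learner may adapt and switch in every round. The hierarchy also contrasts with finite partial monitoring, where the only exponents are $0,\frac12,\frac23$ and $1$ [3].

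Our constructions use three known ideas. Graphs of low-degree polynomials have small intersections [9, 11]. Incidences in a finite plane obey a second-moment bound [17]. Weighing designs recover individual means from sums, and have been used in bandits before [13].

## 2 Model and preliminaries

**Notation.** Let $[N]=\{1,\dots,N\}$, and let $1_G$ be the indicator vector of $G$. Put $L=\lceil a_0\ln(NKT)\rceil$ for a sufficiently large absolute constant $a_0$. The notation $\tilde O$ hides powers of $L$. A subscript on $O$ or $\Omega$ lists the parameters on which its constant depends. Longer proofs are in Appendix A.

### 2.1 Anonymous bandits with overlap control

In each of $T$ rounds, the learner assigns each of $N$ users to one of $K\ge2$ arms. User $i$ on arm $j$ earns an independent 1-subgaussian reward with mean $\mu_{ij}\in[0,1]$. The *gap* is $\Delta_{ij}=\max_{j'}\mu_{ij'}-\mu_{ij}$. Regret is the expected sum of the gaps played, over all users and rounds.

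In each round the learner may *report* disjoint groups. A group consists of at least $C$ users on one arm, and the learner observes its total reward. We add one constraint, with an integer parameter $1\le\lambda<C$.

**Overlap rule.** In every run, any two distinct sets reported on the same arm share at most $\lambda$ users. The same set may be reported any number of times.

The *user-cluster assumption* says that one can select an optimal arm for each user so that every arm is selected at least $U$ times. Taking $U=0$ removes the assumption. Some of our hard instances have ties. For fixed $T$ their regret is continuous in the means, so a small perturbation removes the ties.

Let $\mathbf{Reg}^*(T)$ be the minimax regret, and define
$$\gamma=\limsup_{T\to\infty}\frac{\log\mathbf{Reg}^*(T)}{\log T}-\frac12 .$$
All our bounds on $\gamma$ also hold with $\liminf$.

### 2.2 Batched elimination

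We use the minimax grid of [7, 12]. Given $B\ge1$, let $R=T^{1/(2-2^{-B})}$ and $\varepsilon_b=R^{2^{-b}-1}$. Then
$$\varepsilon_0=1,\qquad \varepsilon_{b-1}/\varepsilon_b^2=R,\qquad T\varepsilon_B=R. \tag{1}$$

## 3 Anonymous bandits without differencing

### 3.1 Eliciting feedback from a basis

A *basis* of a set $A$ of users is a family of $|A|$ subsets of $A$, each of size at least $C$, whose indicator vectors are linearly independent.

**Lemma 1.** *Reporting each group of a basis $n$ times on arm $j$ gives, for every $i\in A$, an unbiased $(N!)^2/n$-subgaussian estimate of $\mu_{ij}$.*

*Proof.* Apply the inverse of the incidence matrix to the average totals. There are at most $N$ averages, and they are independent and $N/n$-subgaussian. By Cramer's rule, the entries of the inverse are at most $(N-1)!$ in absolute value. ∎

Differencing reports both $S$ and $S\cup\{i\}$. To build a basis, one of the two is enough.

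**Lemma 2.** *Suppose $k$ groups have a nonsingular incidence matrix on a set $Z$ of $k$ users. Let $i\notin Z$, and let $S$ be any set of $C$ users other than $i$. Then adding one of $S$ and $S\cup\{i\}$ gives a nonsingular incidence matrix on $Z\cup\{i\}$.*

*Proof.* The two candidate rows differ by the unit vector at $i$. So the two new determinants differ by the old determinant, which is nonzero. (The empty matrix has determinant 1.) ∎

We call $i$ the *center* of the new group and the members of $S$ its *companions*.

### 3.2 The rebuilding game

An adversary presents *requests* $A_1\supseteq A_2\supseteq\cdots$, each a subset of $[N]$ of size at least $U$. After seeing $A_b$, a builder must output a basis of $A_b$. Any two distinct groups that it ever outputs must share at most $\lambda$ users.

A builder has *capacity $B$* if it can answer every sequence of $B$ requests. A repeated request can be given the previous answer, and there are at most $N$ distinct requests. So capacity $N$ implies unlimited capacity.

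### 3.3 An algorithm for long horizons

**Algorithm 1.** Give each arm its own builder of capacity $B$. Initially all arms are *active* for all users, and users only ever play active arms. For $b=1,\dots,B$:

1. For each arm $j$, request a basis of the set of users for whom $j$ is active. If there are fewer than $U$ such users, stop reporting for good.
2. Report each group of each basis, one at a time, for $n_b=\lceil32(N!)^2\ln(2NKT^2)/\varepsilon_b^2\rceil$ rounds. Estimate the means by Lemma 1.
3. For each user, deactivate the arms whose estimates are more than $\varepsilon_b/2$ below that user's best estimate.

After batch $B$, users play active arms and nothing is reported.

**Theorem 1.** *Algorithm 1 obeys the overlap rule and has regret $O_{N,K}\big(B\,T^{1/(2-2^{-B})}\log T\big)$. Hence capacity $B$ implies $\gamma\le2^{-B}$, and unlimited capacity implies $\gamma\le0$.*

*Proof.* The builders enforce the rule. With probability at least $1-1/T$, every estimate in every batch $b$ has error at most $\varepsilon_b/4$. On this event optimal arms stay active, so reporting is never stopped early. Moreover, arms that survive batch $b$ have gap at most $\varepsilon_b$.

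Batch $b$ therefore costs at most $N\cdot NKn_b\cdot\varepsilon_{b-1}$, and the rounds after batch $B$ cost at most $NT\varepsilon_B$. Now apply (1). The failure event contributes at most $N$. ∎

### 3.4 Algorithms for constructing bases

Both of our builders keep a linearly independent family of *live* groups. On a request $A$, they proceed as follows.

1. Discard some live groups, including every group whose center or one of whose companions is outside $A$.
2. Choose $Z\subseteq A$ on which the remaining groups have a nonsingular square incidence matrix.
3. Apply Lemma 2 once for each $i\in A\setminus Z$, enlarging $Z$ each time.

Call a user of $A$ *light* if it is a companion in fewer than $2C$ live groups. We always choose light companions, so nobody is a companion in more than $2C$ live groups. During step 3 there are at most $|A|$ live groups, each with $C$ companions. Hence at least $|A|/2\ge U/2$ users are light.

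#### 3.4.1 A greedy builder

**Lemma 3.** *If $U\ge6BC^3$, there is a builder of capacity $B$ for $\lambda=1$ and every $N$.*

*Proof.* Discard all groups at each request. Call two users acquainted if they have been together in some set $S\cup\{i\}$. Each user belongs to at most $2C+1$ such sets per request, and so has at most $BC(2C+1)$ acquaintances.

Given a center, pick light companions one at a time, avoiding the users already picked (including the center) and their acquaintances. This excludes at most $C(1+BC(2C+1))<U/2$ users, so a choice always exists. ∎

#### 3.4.2 A builder from polynomials

To get the right dependence on $C$, we discard a group only when step 1 requires it. We place the users in $\mathbb F_q^2$ and take each new group from the graph of a previously unused polynomial. The builder must take care that no single user has its curves used up by other users' groups.

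**Lemma 4.** *Let $N\le\kappa U$, $\eta=1/(64\kappa)$ and $d=\min\{\lambda,2\}$. Let $q$ be a prime with $U/(16C)\le q\le U/(8C)$ and $q^2\ge N$. There is a builder of capacity $B$ whenever*
$$B+1\le\eta q^d\qquad\text{and}\qquad N\min\{B,\;3C+\sqrt{3B}\}<\tfrac12\eta^3q^{d+1}. \tag{2}$$

The first condition concerns the curves through one user, and the second concerns the total supply.

**Corollary 1.** *For every $\kappa$ there is a constant $a_\kappa$ such that, if $N\le\kappa U$ and $U\ge a_\kappa C^2$, the following capacities are achievable:*

- *$\lfloor U/(a_\kappa C^2)\rfloor$, if $\lambda=1$;*
- *$\lfloor U/(a_\kappa C)\rfloor$, if $\lambda=1$ and $U\ge a_\kappa C^3$;*
- *unlimited, if $\lambda\ge2$.*

**Open Problem.** Does Corollary 1 hold with a constant that does not depend on $N/U$?

### 3.5 Finite horizons and settings without user-clustering

An arbitrary basis may be badly conditioned. When $U$ can absorb logarithmic factors, we instead prepare well-conditioned families in advance. A *design* on a set $\Omega$ is a list of $s=CL$ partitions of $\Omega$ into sets of size $C$ such that
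$$\sum_G1_G1_G^\top\succeq\frac s4I ,$$
where the sum runs over all sets in all the partitions.

**Lemma 5.** *There are $8L$ designs on a set $\Omega$ of $m=O(L^3C^2/\lambda)$ points such that any two of their sets, from the same design or different ones, share at most $\lambda$ points.*

We do not know in advance which users will remain active. So we hash all users independently and uniformly into $\Omega$, once. The *load* of a set of users at a point is the number of its members hashed there. A *layer* is a set with load one at every point.

A layer runs a design in $s$ rounds, reporting one partition per round. Disjoint layers can run it simultaneously. Groups from different designs share at most $\lambda$ users, whichever layers they come from.

To cover the active users by layers, we need their loads to be roughly equal. We arrange this by adjusting the elimination threshold. If an arm has too few active users, we either add *helpers* or *freeze* those users, meaning that their active arms never change again.

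Let $H_b$ be the set of helpers in batch $b$, fixed in advance. In that batch:

- the *targets* of arm $j$ are the unfrozen users for whom $j$ is active;
- its *eligible* users are all users for whom $j$ is active, together with $H_b$;
- the arm is *balanced* if the maximum load of its targets is at most 8 times the minimum load of its eligible users.

**Algorithm 2.** Initially all arms are active and nobody is frozen. For $b=0,1,\dots$, with $\varepsilon=2^{-b}$ and $\xi=\varepsilon/(8L)$:

1. If some arm is not balanced, stop reporting for good.
2. For each arm $j$, cover its targets by eight families, each consisting of disjoint layers of eligible users. Each family in turn takes a design not yet used on $j$ and runs it $\xi^{-2}$ times on $j$. All other users play active arms.
3. Compute least-squares estimates $\hat\mu_{ij}$ for the targets. Let $\hat\Delta_{ij}=\max_{j'\text{ active}}\hat\mu_{ij'}-\hat\mu_{ij}$.
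4. For each arm $j$, deactivate $j$ for the targets with $\hat\Delta_{ij}>\varepsilon/2+(4k+2)\xi$. Here $k\in\{0,\dots,L-1\}$ is chosen to make $j$ balanced for batch $b+1$. If no such $k$ exists, use $k=0$ and mark $j$.
5. Freeze the remaining targets of all marked arms.

**Theorem 2.** *Algorithm 2 obeys the overlap rule. Let $W=mL=O(L^4C^2/\lambda)$.*

*(a) If $U\ge W$ and there are no helpers, its regret is $\tilde O(N\sqrt{CKT})$.*

*(b) Suppose only that $N\ge W$. Let $H_b=[W]$ while $2^{-b}\ge(C/T)^{1/3}$, and $H_b=\emptyset$ afterwards. Then its regret is $\tilde O(N\sqrt{CKT}+KC^{7/3}T^{2/3}/\lambda)$.*

### 3.6 Lower bounds

The threshold $W$ grows slowly with $T$. We first show that for $\lambda=1$ some such growth is unavoidable.

A low-regret learner must report groups that avoid the users known to dislike an arm. We then make some members of those groups dislike the arm too, by an amount the learner could not yet have detected. Repeating this exhausts either the groups through one user or the groups in the whole cluster.

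**Theorem 3.** *Let $\lambda=1$, $C\ge3$, $U\ge1$ and $N\ge(K+2)U$. Then, as $T\to\infty$,*
$$\mathbf{Reg}^*(T)=\Omega_N\big(T^{1/(2-2^{-2B-1})}\big),\qquad\text{and hence}\qquad\gamma\ge2^{-2B-3},$$
*in each of the following cases:*

*(a) $B=\lfloor(3U-1)/(C-1)\rfloor$;*

*(b) $B=\lfloor36U/C^2\rfloor$, provided $C\le U\le C^3/144$.*

Combining this with our builders gives the main result.

**Theorem 4.** *Let $C\ge3$, $U\ge1$ and $N\ge(K+2)U$. If $\lambda=1$, then $\gamma>0$. If also $U\ge6C^3$, then $\gamma=2^{-\Theta_C(U)}$.*

*Suppose in addition that $N\le\kappa U$ and $U\ge a_\kappa C^2$. Then*
$$\gamma=\begin{cases}2^{-\Theta_\kappa(U/C^2)}&\text{if }\lambda=1\text{ and }U\le C^3/144,\\ 2^{-\Theta_\kappa(U/C)}&\text{if }\lambda=1\text{ and }U\ge a_\kappa C^3,\\ 0&\text{if }\lambda\ge2.\end{cases}$$

*Proof.* The upper bounds follow from Theorem 1 with Lemma 3 and Corollary 1. The lower bounds follow from Theorem 3 and, for $\lambda\ge2$, from Theorem 5(a) below. ∎

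We next match both terms of Theorem 2. Part (a) is the lower bound of [6], restated for arbitrary $U$.

**Theorem 5.** *(a) If $T\ge CK$, then $\mathbf{Reg}^*(T)\ge(N-KU)\sqrt{CKT}/8$.*

*(b) If $C\ge16$, $U\le C^2/(32\lambda)$, $N\ge KC^2/(8\lambda)$ and $T\ge CL^{3/2}$, then $\mathbf{Reg}^*(T)=\Omega(KC^{7/3}T^{2/3}/\lambda)$.*

Thus, for $C\ge16$, $N\ge K\max\{2U,W\}$ and $T\ge CKL^{3/2}$,
$$\mathbf{Reg}^*(T)=\begin{cases}\tilde\Theta\big(N\sqrt{CKT}\big)&\text{if }U\ge W,\\ \tilde\Theta\big(N\sqrt{CKT}+KC^{7/3}T^{2/3}/\lambda\big)&\text{if }U\le C^2/(32\lambda).\end{cases}$$

Lastly, we consider how many users are needed to learn at all. Without overlap control, $C+1$ suffice [6].

**Theorem 6.** *Let $\lambda=1$, $U=0$, $C\ge3$ and $N\le C^2-C+1$. Then $\mathbf{Reg}^*(T)=o(T)$ if and only if $N=C^2-C+1$ and a projective plane of order $C-1$ exists.*

For example, $(C,N)=(10,91)$ admits sublinear regret. The pair $(11,111)$ does not, because there is no projective plane of order 10 [10].

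## References

[1] N. Adam and J. Wortmann. Security-control methods for statistical databases: a comparative study. *ACM Computing Surveys*, 1989.

[2] P. Auer, N. Cesa-Bianchi, Y. Freund and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Computing*, 2002.

[3] G. Bartók, D. Foster, D. Pál, A. Rakhlin and C. Szepesvári. Partial monitoring: classification, regret bounds, and algorithms. *Math. of Operations Research*, 2014.

[4] D. Denning, P. Denning and M. Schwartz. The tracker: a threat to statistical database security. *ACM Trans. Database Systems*, 1979.

[5] D. Dobkin, A. Jones and R. Lipton. Secure databases: protection against user influence. *ACM Trans. Database Systems*, 1979.

[6] H. Esfandiari, V. Mirrokni and J. Schneider. Anonymous bandits for multi-user systems. *NeurIPS*, 2022. arXiv:2210.12198.

[7] Z. Gao, Y. Han, Z. Ren and Z. Zhou. Batched multi-armed bandits problem. *NeurIPS*, 2019.

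[8] A. Javanmard, M. Fahrbach and V. Mirrokni. PriorBoost: an adaptive algorithm for learning from aggregate responses. arXiv:2402.04987, 2024.

[9] W. Kautz and R. Singleton. Nonrandom binary superimposed codes. *IEEE Trans. Information Theory*, 1964.

[10] C. Lam, L. Thiel and S. Swiercz. The non-existence of finite projective planes of order 10. *Canadian J. Math.*, 1989.

[11] N. Nisan and A. Wigderson. Hardness vs randomness. *J. Computer and System Sciences*, 1994.

[12] V. Perchet, P. Rigollet, S. Chassang and E. Snowberg. Batched bandit problems. *Annals of Statistics*, 2016.

[13] I. Rejwan and Y. Mansour. Top-$k$ combinatorial bandits with full-bandit feedback. *ALT*, 2020.

[14] D. Simchi-Levi and Y. Xu. Phase transitions and cyclic phenomena in bandits with switching constraints. *NeurIPS*, 2019.

[15] J. So, R. Ali, B. Güler, J. Jiao and S. Avestimehr. Securing secure aggregation: mitigating multi-round privacy leakage in federated learning. *AAAI*, 2023.

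[16] J. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Math.*, 2012.

[17] L. A. Vinh. The Szemerédi–Trotter type theorem and the sum-product estimate in finite fields. *European J. Combinatorics*, 2011.

## A Omitted proofs

In all lower bounds, rewards are Gaussian with variance one. Shifting the means on an arm by a vector $v$ therefore contributes $\langle v,1_G\rangle^2/(2|G|)$ to the KL divergence for each report of $G$ on that arm.

### A.1 Proof of Lemma 4

Place the users at distinct points of $\mathbb F_q^2$, using $\ell=\lceil N/q\rceil\le32\kappa C$ columns. A *curve* is the graph of a polynomial of degree at most $d$. Distinct curves share at most $d$ points. Every point lies on $r=q^d$ curves, and two points in different columns lie on $r/q$ common curves.

Call a curve *spent* once a group has been taken from it. Call a point *crowded* if it lies on at least $\eta r$ spent curves. For a center $i$, the builder selects an unspent curve through $i$ that contains $C$ other light users and no crowded point other than $i$. Those $C$ users become the companions. This obeys the overlap rule, so it remains to show that such a curve always exists.

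**Few curves are spent.** Let $M$ be the number of groups created so far. Each user is a center at most once per request, so $M\le NB$.

For a second bound, note that at most $N$ groups are live, and at most $2CN$ have been discarded because a companion left. The others were discarded because their centers left.

Let $k_i$ be the number of live groups with center $i$, and let $\Phi=\sum_ik_i^2$. The additions in one request raise $\Phi$ by at most $\sum_i(2k_i+1)\le3N$. If user $i$ leaves when $k_i=z_i$, then $\Phi$ loses the term $z_i^2$. Thus $\sum_iz_i^2\le3NB$, and Cauchy–Schwarz gives $\sum_iz_i\le N\sqrt{3B}$.

Altogether $M\le N\min\{B,3C+\sqrt{3B}\}$. By (2), $M<\eta^3qr/2$.

**Few points are crowded.** Let $x_p$ count the spent curves through the point $p$, and put $y_p=x_p-M/q$. Then $y$ sums to zero on every column. For a curve $f$, write $y(f)=\sum_{p\in f}y_p$. Expanding the square and using the incidence counts above gives $\sum_fy(f)^2=r\|y\|^2$. Therefore
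$$\|y\|^2=\langle y,x\rangle=\sum_{f\text{ spent}}y(f)\le\sqrt{Mr}\,\|y\|,$$
so $\|y\|^2\le Mr$. Since $M/q<\eta r/2$, a crowded point has $y_p\ge\eta r/2$. The number of crowded points is thus at most $4M/(\eta^2r)<2\eta q$.

**A suitable curve exists.** At least $U/2-q$ light users lie outside the column of $i$. A uniformly random curve through $i$ contains at least $(U/2-q)/q\ge3C$ of them on average, and never more than $\ell$. So at least $(2C/\ell)r\ge4\eta r$ curves through $i$ contain $C$ of them.

Once $i$ is crowded, a curve through it is spent only when $i$ is the center. Hence at most $\eta r+1+B\le2\eta r$ curves through $i$ are spent. Fewer than $2\eta q\cdot r/q=2\eta r$ curves through $i$ contain another crowded point. At least one suitable curve remains. ∎

### A.2 Proof of Corollary 1

Write $a=a_\kappa$, and take it large in terms of $\kappa$. Bertrand's postulate supplies the prime $q$, and $q^2\ge aU/256\ge N$.

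In both cases with $\lambda=1$, we have $B+1\le2U/(aC)\le32q/a$. In the first case, $B\le U/(aC^2)$. In the second, $U\ge aC^3$ gives $3C+\sqrt{3B}\le5U/(aC^2)$. Either way,
$$N\min\{B,3C+\sqrt{3B}\}\le\frac{5\kappa U^2}{aC^2}\le\frac{1280\kappa q^2}{a},$$
so (2) holds.

For $\lambda\ge2$, take $B=N$. The left sides of (2) are $O_\kappa(U)$ and $O_\kappa(U^{3/2})$. Since $q^2\ge aU/256$, both conditions hold. ∎

### A.3 Proof of Lemma 5

We first find $M=8Ls$ partitions into *cells* of size $2C$, such that cells of different partitions share at most $\lambda$ points.

If $\lambda\le L$, take a prime $q\in[M,2M]$ and $\Omega=X\times\mathbb F_q$, where $X\subseteq\mathbb F_q$ has size $2C$. The lines of each slope form a partition, and $m\le32C^2L^2\le32L^3C^2/\lambda$.

If $\lambda>L$, take $m=2C\lceil12C/\lambda\rceil$ and choose the partitions independently and uniformly. Two given cells from different partitions share $\lambda$ or more points with probability at most
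$$\binom{2C}{\lambda}\Big(\frac{2C}{m}\Big)^\lambda\le\Big(\frac{4eC^2}{\lambda m}\Big)^\lambda\le2^{-L}.$$
There are at most $(Mm)^2<2^L$ pairs of cells, so a valid choice exists.

Now divide the partitions into $8L$ lists of length $s$, and split every cell into two uniformly random halves. For the $t$th partition of a list, let $X_t=\sum_G1_G1_G^\top$, summed over its halves. Then $\|X_t\|=C$. Two points of a cell fall in the same half with probability $p<1/2$, so
$$\mathbb EX_t=(1-p)I+p\sum_{\text{cells }F}1_F1_F^\top\succeq I/2 .$$

We use the matrix Chernoff bound [16]. Suppose the $X_t$ are independent positive semidefinite $m\times m$ matrices of norm at most $C$, and $\sum_t\mathbb EX_t$ has least eigenvalue $\nu$. Then $\sum_tX_t$ has least eigenvalue at most $\nu/2$ with probability at most $me^{-\nu/(8C)}$. Here $\nu\ge s/2$, so this probability is at most $me^{-L/16}<1$. Each list can therefore be made into a design. ∎

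### A.4 Proof of Theorem 2

**The algorithm is valid.** Suppose a balanced arm has a target, and let $x\ge1$ be the minimum load of its eligible users. At each point, split the targets into eight parts of size at most $x$, and pad each part to size $x$ with eligible users at that point. For each of the eight indices, the corresponding parts form $x$ disjoint layers, as step 2 requires.

Each design is used by at most one family per arm, and the hash is injective on each group. Two distinct groups with the same image lie in disjoint layers. Two groups with different images share at most $\lambda$ users, by Lemma 5. So the overlap rule holds. A batch lasts at most $8Ks\xi^{-2}=512KCL^34^b$ rounds, and we pad it to this length. At most $L$ batches begin, so $8L$ designs suffice.

**A good event.** After $\xi^{-2}$ runs of a design, each least-squares error is subgaussian with variance proxy at most $4C\xi^2/s=4\xi^2/L$. It exceeds $\xi$ in absolute value with probability at most $2e^{-L/8}$.

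For each batch $b$, arm $j$ and $0\le k\le L$, define
$$V^k=\{i:\Delta_{ij}\le\varepsilon/2+4k\xi\}\cup H_{b+1}.$$
These sets do not depend on the hash. Let $V$ be one of them, or $[N]$, and suppose $|V|\ge W$. By Chernoff's bound, its load at a given point lies in $[\,|V|/(2m),\,2|V|/m\,]$ except with probability $2e^{-L/8}$.

All these error and load bounds hold together with probability at least $1-1/(NT)$. We assume them from now on.

**Invariants.** We claim that at the start of batch $b$:

1. every arm of gap at most $\varepsilon$ is active, for every user;
2. every active arm of an unfrozen user has gap at most $2\varepsilon$;
3. every arm is balanced.

These hold for $b=0$. If they hold for $b$, then $|\hat\Delta_{ij}-\Delta_{ij}|\le2\xi$ for all targets. The threshold with index $k$ keeps every target of gap at most $\varepsilon/2+4k\xi$. It removes every target of gap above $\varepsilon/2+4(k+1)\xi$, and this number is at most $\varepsilon$. This proves invariants 1 and 2 for $b+1$.

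It also shows that the new targets lie in $V^{k+1}$, and that the new eligible set contains $V^k$. (For frozen users, the latter follows from invariant 1.)

Suppose $|V^1|\ge W$. Since $2^{L-1}>N$, some $k\in\{1,\dots,L-1\}$ has $|V^{k+1}|\le2|V^k|$. For this $k$, target loads are at most $4|V^k|/m$ and eligible loads are at least $|V^k|/(2m)$. So the arm is balanced.

An arm is therefore marked only if $|V^1|<W$. In that case it freezes fewer than $W$ users. It then has no targets, so it stays balanced and is never marked again. Freezing leaves eligible sets unchanged and only shrinks target sets, so the other arms remain balanced. This proves invariant 3.

**Regret.** Unfrozen users playing active arms contribute at most
$$N\sum_b2^{1-b}\min\{T,\,512KCL^34^b\}=O\big(L^{3/2}N\sqrt{CKT}\big).$$
In case (a), $|V^1|\ge U\ge W$ always holds. Nobody is frozen, and this is the whole regret.

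In case (b), put $\varepsilon_*=(C/T)^{1/3}$. Helpers contribute $O(WKCL^3/\varepsilon_*^2)$. A user is frozen after batch $b$ only if $H_{b+1}=\emptyset$, and then its active arms have gap at most $2^{-b}<2\varepsilon_*$. So frozen users contribute at most a further $2KW\varepsilon_*T$. Both terms are $\tilde O(KC^{7/3}T^{2/3}/\lambda)$. ∎

### A.5 Proof of Theorem 3

Fix a pool $P$ of $3U$ users. Every other user has mean 1 on one of the arms $2,\dots,K$ and mean 0 elsewhere, with at least $U$ such users per arm.

For $\theta\in[-\frac12,\frac12]^P$, give user $i\in P$ mean $\frac12+\theta_i$ on arm 1, mean $\frac12$ on arm 2, and mean 0 elsewhere. The cluster assumption holds whenever at least $U$ entries of $\theta$ vanish. Write $\mathbb P_\theta$ for the law of the run. Throughout this proof, "report" means a report on arm 1.

Fix a learner whose worst-case regret at horizon $T$ is at most $R$, where $R\ge1$.

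**Lemma 6.** *Let $Z\subseteq A\subseteq P$ with $|A\setminus Z|\ge U$, and let $0<\varepsilon\le\frac12$. Let $\theta$ vanish on $A$ and be at most $-\varepsilon$ on $P\setminus A$. Suppose that, with $\mathbb P_\theta$-probability at least $p$, the family of subsets of $A$ reported in the first $t$ rounds is exactly $\mathcal G$. If*
$$100\sqrt N\,p^{-5/2}R^{3/2}\varepsilon^{-1/2}\le t\le T,$$
*then the vectors $1_{G\cap Z}$, for $G\in\mathcal G$, span $\mathbb R^Z$.*

*Proof.* Suppose not. Then some $v$ supported on $Z$ is orthogonal to every $1_G$ with $G\in\mathcal G$, and satisfies $v_i=\|v\|_\infty=1$ for some $i$. Set
$$n=\frac{2R}{\varepsilon p},\qquad\delta=\frac{p}{4\sqrt{nN}}.$$
Both $\theta+\delta v$ and $\theta-\delta v$ are valid instances.

Call a report *dirty* if its group is not contained in $A$. Under $\theta$, each dirty report costs at least $\varepsilon$. By Markov's inequality, there are more than $n$ of them with probability at most $p/2$. So with probability at least $p/2$, the first $t$ rounds produce the family $\mathcal G$ and at most $n$ dirty reports.

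Split this event according to whether user $i$ plays arm 1 in at least $t/2$ of these rounds. One part, $F$, has probability at least $p/4$. For one choice of sign, $F$ forces user $i$ to lose at least $\delta t/2$ under $\theta'=\theta\pm\delta v$.

Halt the run after round $t$, or just before it would report a subset of $A$ outside $\mathcal G$ or exceed $n$ dirty reports. This does not affect $F$. In the halted run, only dirty reports distinguish $\theta$ from $\theta'$. The KL divergence is thus at most $nN\delta^2/2=p^2/32$, and Pinsker's inequality gives $\mathbb P_{\theta'}(F)\ge p/8$.

Hence $R\ge p\delta t/16$, that is, $t\le64\sqrt{2N}\,p^{-5/2}R^{3/2}\varepsilon^{-1/2}$. This contradicts the hypothesis. ∎

**The scales.** Let $Q=2^{2^{N}}$, which bounds the number of families of sets of users. Define $t_0=1$ and
$$p_b=(2Q)^{-b},\qquad\varepsilon_b=\frac{p_b}{\sqrt{4Nt_b}},\qquad t_{b+1}=t_b+\Big\lceil100\sqrt N\,(p_b/Q)^{-5/2}R^{3/2}\varepsilon_b^{-1/2}\Big\rceil .$$
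Then $t_{b+1}=t_b+O_{N,b}(R^{3/2}t_b^{1/4})$. By induction, $t_b=O_{N,b}(R^{2-2\cdot4^{-b}})$. It therefore suffices to prove that $t_{B+1}>T$. Assume instead that $t_{B+1}\le T$.

**The stages.** We construct sets $A_b\subseteq P$, vectors $\theta^b$, events $E_b$ and a growing list of *recorded* groups, with three properties:

- $\theta^b$ vanishes on $A_b$ and is at most $-\varepsilon_b$ on $P\setminus A_b$;
- $E_b$ depends only on the first $t_b$ rounds, and $\mathbb P_{\theta^b}(E_b)\ge p_b$;
- every recorded group lies in $P$, is not contained in $A_b$, and is reported on $E_b$.

Start with $A_0=P$, $\theta^0=0$, the sure event and an empty list.

In stage $b+1$, consider the family of subsets of $A_b$ reported by time $t_{b+1}$. For some value $\mathcal G$ of this family, the event
$$E_{b+1}=E_b\cap\{\text{the family equals }\mathcal G\}$$
has probability at least $p_b/Q=2p_{b+1}$ under $\theta^b$. Lemma 6 applies to $\mathcal G$ and any $Z\subseteq A_b$ with $|A_b\setminus Z|\ge U$.

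Choose a set $D\subseteq A_b$ as described below, and record the groups of $\mathcal G$ that meet $D$. These lie in $A_b$, so they differ from all groups recorded earlier. Put $A_{b+1}=A_b\setminus D$ and $\theta^{b+1}=\theta^b-\varepsilon_{b+1}1_D$.

Over $t_{b+1}$ rounds, the divergence between $\theta^b$ and $\theta^{b+1}$ is at most $t_{b+1}N\varepsilon_{b+1}^2/2=p_{b+1}^2/8$. By Pinsker's inequality, $\mathbb P_{\theta^{b+1}}(E_{b+1})\ge p_{b+1}$. All three properties are preserved.

Since $E_{B+1}$ has positive probability, the groups recorded in $B+1$ stages must obey the overlap rule. We now choose $Z$ and $D$ so that they cannot.

**Case (a).** Fix $i_0\in P$ and always take $Z=\{i_0\}$. By Lemma 6, some group of $\mathcal G$ contains $i_0$. Let $D$ consist of one other member of that group. For $b\le B$ we have
$$|A_b\setminus Z|\ge3U-1-B\ge(3U-1)/2\ge U,$$
so all $B+1$ stages can be run.

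They record at least $B+1$ distinct groups through $i_0$. Any two of these share only $i_0$, so $(B+1)(C-1)\le3U-1$. This contradicts the definition of $B$.

**Case (b).** While $|A_b|\ge2U$, let $Z$ be any $U$ users of $A_b$. Lemma 6 gives $|\mathcal G|\ge U$. A sample of $\lceil3U/C\rceil\le4U/C$ independent uniform users from $A_b$ misses a given group of $\mathcal G$ with probability at most $1/e$. So some $D$ with $|D|\le4U/C$ meets at least $U/2$ of the groups.

Since $B\le C/4$, the first $B$ stages delete at most $U$ users, and all $B+1$ stages can be run. They record more than $18U^2/C^2$ groups. Each contains at least $C^2/4$ pairs of users, and no pair is repeated. This requires more than $9U^2/2>\binom{3U}{2}$ pairs in $P$, a contradiction. ∎

### A.6 Proof of Theorem 5

**(a)** We follow [2, 6]. Devote $U$ users to each arm, with mean 1 there and 0 elsewhere. Give every other user an independent uniform favorite arm with mean $\Delta=\frac12\sqrt{CK/T}$, and mean 0 elsewhere.

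Fix one such user, condition on the others, and let $T_j$ count this user's plays of arm $j$. Let $\mathbb E_j$ refer to favorite $j$, and $\mathbb E_0$ to all of its means being zero. The divergence between these is at most $\mathbb E_0[T_j]\Delta^2/(2C)$. Pinsker's and Jensen's inequalities give
$$\frac1K\sum_j\mathbb E_jT_j\le\frac TK+T\sqrt{\frac{T\Delta^2}{4CK}}\le\frac{3T}4 .$$
So each of these $N-KU$ users loses at least $\Delta T/4$.

**(b)** Let $n=\lfloor C^2/(8\lambda)\rfloor$, so that $U\le n/2$, and let $\varepsilon=(C/T)^{1/3}\le L^{-1/2}$. Give each arm $j<K$ its own pool $P_j$ of $n$ users. In this pool, $U$ users have mean 1 on arm $j$. The other $n'\ge n/2$ users are *undecided*. They have mean $\frac12$ on arm $K$ and mean $\frac12+\theta_i$ on arm $j$, where the $\theta_i\sim\mathcal N(0,\varepsilon^2)$ are independent. Users outside all pools have mean 1 on arm $K$. All remaining means are zero.

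The instance is valid unless some $|\theta_i|>\frac12$. By Cauchy–Schwarz, that event contributes at most $2NT\sqrt{2N}e^{-L/16}\le e^{-L/32}$ to the Bayesian regret, which is negligible. So it suffices to bound the Bayesian regret from below.

*Few groups are cheap.* Fix $j<K$. Call a group reported on arm $j$ *cheap* if it has at least $C/2$ members in $P_j$, and *costly* otherwise. For $k\le C/(2\lambda)+1$, any $k$ distinct cheap groups cover at least
$$kC/2-\binom k2\lambda\ge kC/4$$
users of $P_j$. For $k=\lfloor C/(2\lambda)\rfloor+1$ this exceeds $n$. So there are fewer cheap groups than that, and the same inequality bounds their number by $4n/C\le n'/2$.

Let $Y$ be the number of costly reports, counted with repetition, and let $d=\lceil n'/2\rceil$. Each costly report makes users outside $P_j$ lose at least $C/4$ on arm $j$. If $\mathbb EY>d/\varepsilon^2$, they lose at least $dC/(4\varepsilon^2)=d\varepsilon T/4$ in total. Suppose instead that $\mathbb EY\le d/\varepsilon^2$.

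*The posterior stays wide.* Given the whole transcript, the undecided parameters of $P_j$ are Gaussian with precision matrix
$$\Lambda=\varepsilon^{-2}I+\sum_{\text{reports }G\text{ on }j}u_Gu_G^\top/|G|,$$
where $u_G$ is the restriction of $1_G$ to those users. Choose orthonormal vectors $w_1,\dots,w_d$ orthogonal to $u_G$ for every cheap $G$. Since $\|u_G\|^2\le|G|$,
$$\operatorname{tr}\Lambda^{-1}\ge\sum_{k}\frac1{w_k^\top\Lambda w_k}\ge\frac{d^2}{d\varepsilon^{-2}+Y}.$$
By Jensen's inequality, $\mathbb E\operatorname{tr}\Lambda^{-1}\ge n'\varepsilon^2/4$.

Pick an undecided user $i\in P_j$ uniformly, and let $\mathcal N(m_i,\sigma_i^2)$ be its posterior. Then $\sigma_i\le\varepsilon$, $\mathbb E\sigma_i^2\ge\varepsilon^2/4$ and $\mathbb Em_i^2\le\varepsilon^2$. So with probability at least $\frac3{16}-\frac1{16}$, both $\sigma_i\ge\varepsilon/4$ and $|m_i|\le4\varepsilon$ hold.

On this event, the positive and negative parts of $\theta_i$ both have posterior mean $\Omega(\varepsilon)$. Every arm then has posterior expected gap $\Omega(\varepsilon)$ for user $i$. Hence the users of $P_j$ lose $\Omega(n\varepsilon T)$.

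In either case arm $j$ accounts for regret $\Omega(n\varepsilon T)$. Summing over $j<K$ counts each loss at most twice, and gives $\Omega(Kn\varepsilon T)=\Omega(KC^{7/3}T^{2/3}/\lambda)$. ∎

### A.7 Proof of Theorem 6

We first show that sublinear regret is possible exactly when $[N]$ has a basis obeying the overlap rule. Given such a basis, Algorithm 1 with $B=1$ has regret $O_{N,K}(T^{2/3}\log T)$.

Suppose there is none. Use the instances of Appendix A.5 with $P=[N]$. Under $\theta=0$, some family $\mathcal G$ is exactly the family reported on arm 1 with probability at least $1/Q$. It does not span $\mathbb R^N$, so it is orthogonal to some $v$ with $v_i=\|v\|_\infty=1$.

Transcripts producing $\mathcal G$ have the same likelihood under $0$, $v/2$ and $-v/2$. In every round, the gaps played by user $i$ under $v/2$ and $-v/2$ sum to at least $\frac12$. So one of these two instances has regret at least $T/(4Q)$.

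Finally, a basis with $\lambda=1$ covers at least $N\binom C2$ distinct pairs of users, which forces $N\ge C^2-C+1$. At equality, every group has size $C$ and every pair is covered exactly once. This is a projective plane of order $C-1$. Conversely, the incidence matrix $M$ of such a plane satisfies $M^\top M=(C-1)I+J$, where $J$ is the all-ones matrix. So its lines form a basis. ∎
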